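# The exact worst-case settling time of the generalized adaptive Bellman-Ford algorithm under fixed time control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time generalized adaptive Bellman-Ford algorithm (GABF) settles in finite time when each node feeds back two powers, $p<1<m$, of its Bellman residual. The available bound on the settling time is at least linear in the number of nodes. This paper compares the settling time with the number $N$ of rounds needed by the discrete-time algorithm, where $N$ is taken to be at least the hop count of every optimal path. The worst case is characterized exactly in terms of $N$, the initial error $M$ and the Lipschitz constant $L$ of the kernels.

For fixed $M$ there are three regimes. When $L<1$, the worst case is bounded. When $L=1$, which covers ordinary shortest paths, it is given up to a vanishing error by an explicit formula that grows only as $N^p$. When $L>1$, it equals $\tau(L)N+O(1)$. The time per round $\tau(L)$ has a positive limit as $L\downarrow1$, with a correction of order $(L-1)^{2/3}$ determined by the first zero of the Airy function. Accordingly, the worst-case gain of the singularity-free prescribed-time controller is bounded, stretched exponential or exponential in $N$.

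## 1 Introduction

The distributed biased min-consensus protocol (DBMC) solves the shortest path problem by a differential equation in which every node uses only the states of its neighbors. It is globally asymptotically stable (Zhang and Li, 2017). Later work established exponential and prescribed-time convergence (Mo and Yu, 2021; Mo, Wang, Li and Yu, 2025), as well as error bounds along optimal paths (Huang, Zhou and Mo, 2025). The generalized adaptive Bellman-Ford algorithm (GABF) replaces the addition of an edge weight by an increasing, progressive kernel. In discrete time, both algorithms terminate after finitely many rounds (Mo, Dasgupta and Beal, 2019, 2023).

Mo, Qin and Dasgupta (2026) recently obtained exact convergence of GABF in continuous time by applying a two-power fixed time feedback (Polyakov, 2012) to the Bellman residual. A change of time then gives a prescribed-time controller that finishes before its gain becomes infinite. How close it comes to the singularity depends exponentially on the settling time of the two-power law. Their analysis settles the nodes one after another and yields a bound at least proportional to the number of nodes.

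The exact settling time of the scalar two-power system is known (Aldana-López et al., 2019). Similar feedbacks have been studied for consensus (Wang and Xiao, 2010; Gómez-Gutiérrez et al., 2018), where the discontinuous sign feedback even has a graph-independent settling time (Cortés, 2006). To our knowledge, no sharp bound is available for GABF or DBMC under the two-power law.

This paper asks: *how much time does one round of Bellman-Ford cost under this law?* One might expect a constant time per round. For ordinary shortest paths with bounded initial errors, however, the time per round tends to zero, and an arbitrarily small expansion in the kernels can destroy this effect. The contributions are as follows.

- The worst settling time for given $L$, $M$ and $N$ is shown to equal the extinction time of one cascade of $N$ scalar equations (Theorem 1). Overestimates and underestimates are covered together, and the number of nodes plays no role.
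- For $L=1$ and fixed $M$, this time is determined up to $o(1)$ and is of order $N^p$ (Theorem 2). The exponent is not peculiar to the worst case. For every order-preserving nonexpansive operator started at a uniform overestimate of a fixed point, time of order $k^p$ corresponds to $k$ rounds of value iteration (Theorem 3).
- For $L>1$, the worst case is $\tau(L)N+O(1)$, where $\tau(L)$ does not depend on $M$ (Theorem 4). The jump of the time per round at $L=1$ and the next term are computed explicitly (Theorem 5). These results give the worst-case gain of the singularity-free controller (Theorem 6).

Several tools are borrowed. Nested boxes come from the theory of asynchronous iterations (Bertsekas and Tsitsiklis, 1989). Linear cascades along an optimal path were used for overestimates by Huang et al. (2025) and Mo et al. (2026). The barriers for $L=1$ are lattice versions of Hopf's (1965) formula and of the source-type solution of fast convection (Laurençot, 1998). The Airy zero enters through the Riccati equation for slow passage through a fold (Mishchenko and Rozov, 1980).

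Section 2 gives the preliminaries, Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a finite directed graph with edge weights $w_{ij}$, out-neighbor sets $\mathcal N(i)$ and source set $S$. The source states are constants, and $x\in\mathbb R^n$ collects the states of the other $n$ nodes. Inequalities, minima and maxima of vectors are componentwise. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $a_+=\max\{a,0\}$.

The Bellman operator of GABF is
$$\mathcal T_i(x)=\min_{j\in\mathcal N(i)}f_i(x_j,w_{ij}),\qquad i\notin S. \tag{1}$$

**Assumption 1.** The set $S$ is nonempty, and every other node has a directed path to $S$.

**Assumption 2.** Each kernel $f_i(\cdot,w_{ij}):\mathbb R\to\mathbb R$ is increasing and $L$-Lipschitz. It is also progressive: $f_i(a,w_{ij})\ge a+\zeta$ for all $a$, with $\zeta>0$.

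Under these assumptions, the vector $x^*$ of optimal costs is the unique fixed point of $\mathcal T$. A minimizing $j$ in (1) at $x^*$ is a *true parent* of $i$, and an *optimal path* follows true parents to $S$. The effective diameter $\mathcal D(G)$ is the largest number of nodes on an optimal path. DBMC is the case $f_i(a,b)=a+b$, for which $L=1$.

With its constant gain absorbed into $\beta_1,\beta_2>0$, the fixed time control strategy of Mo et al. (2026) reads
$$\dot x_i=-\phi\big(x_i-\mathcal T_i(x)\big),\qquad \phi(s)=\operatorname{sgn}(s)\big(\beta_1|s|^p+\beta_2|s|^m\big), \tag{2}$$
where $0<p<1<m$. The *settling time* of a solution is the least $T$ such that $x(t)=x^*$ for all $t\ge T$. Uniqueness of solutions is not assumed, and all upper bounds hold for every solution.

We also consider (2) for an arbitrary order-preserving map $\mathcal T:\mathbb R^n\to\mathbb R^n$ that is $L$-Lipschitz in the maximum norm. This includes the Bellman operators of stochastic shortest path problems. It also includes contracting kernels, which cannot be progressive on all of $\mathbb R$.

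**Definition 1.** A box $[\ell,u]\subset\mathbb R^n$ is *invariant* if $\ell\le\mathcal T\ell$, $\mathcal Tu\le u$, and no solution of (2) starting in the box leaves it.

**Definition 2.** Let $\mathcal T$ be order preserving and $L$-Lipschitz, with a fixed point $x^*$. The pair $(\mathcal T,x(0))$ is an *$(L,M,N)$-instance* if $\|x(0)-x^*\|\le M$ and $x(0)$ lies in an invariant box $[\ell,u]$ with $\mathcal T^N\ell=\mathcal T^Nu=x^*$.

The first lemma identifies $N$ with the round count of the discrete-time algorithm.

**Lemma 1.** *(a) Suppose Assumptions 1 and 2 hold and $\|x(0)-x^*\|\le M$. Let $N_0$ be the least $k$ with $\mathcal T^kx(0)=x^*$. Then GABF is an $(L,M,N)$-instance with*
$$N=\max\{N_0,\ \mathcal D(G)-1\}\le\max\Big\{\Big\lceil\frac{\max_ix_i^*-\min_ix_i(0)}{\zeta}\Big\rceil,\ \mathcal D(G)-1\Big\}.$$
*If $x(0)\ge x^*$, then $N=\mathcal D(G)-1$.*

*(b) If $\mathcal T$ is any order-preserving map with $L\le1$, then every box with $\ell\le\mathcal T\ell$ and $\mathcal Tu\le u$ is invariant. In particular, $[x^*-M\mathbf 1,x^*+M\mathbf 1]$ is invariant for every fixed point $x^*$.*

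Two time constants of $\phi$ will be needed. With $\alpha=(1-p)/(m-p)$, the weighted arithmetic-geometric mean inequality and Euler's beta integral give
$$\tau_1:=\max_{q>0}\frac q{\phi(q)}=\frac{\alpha^\alpha(1-\alpha)^{1-\alpha}}{\beta_1^{1-\alpha}\beta_2^{\alpha}},\qquad 
\tau_\infty:=\int_0^\infty\frac{dq}{\phi(q)}=\frac{\pi}{(m-p)\sin(\pi\alpha)\,\beta_1^{1-\alpha}\beta_2^\alpha}. \tag{3}$$
The unique maximizer in the definition of $\tau_1$ is denoted by $q_0$.

## 3 Worst-case settling time

We first reduce the problem to a cascade of scalar equations and then analyze the cascade for each range of $L$. Proofs not given in this section are in the Appendix.

### 3.1 Reduction to a cascade

For $L,M>0$, consider
$$b_0\equiv0,\qquad \dot b_k=-\phi(b_k-Lb_{k-1}),\quad b_k(0)=M,\quad k\ge1. \tag{4}$$
A family of locally Lipschitz functions $z_0,\dots,z_N$ is a *supersolution* if $z_0\ge0$ and, for $k\ge1$, $z_k(0)\ge M$ and $\dot z_k\ge-\phi(z_k-Lz_{k-1})$ almost everywhere. A *subsolution* satisfies the three reversed inequalities.

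**Lemma 2.** *The cascade (4) has a unique solution, which lies below every supersolution and above every subsolution. It is nondecreasing in $k$, $L$ and $M$. There are times $T_k=T_k(L,M)$, with $T_0=0$ and $0\le T_k-T_{k-1}\le\tau_\infty$, such that $b_k(t)>0$ for $t<T_k$ and $b_k(t)=0$ for $t\ge T_k$.*

In the next theorem, the index $k$ counts rounds of value iteration. This is what allows one cascade to control underestimates circulating in loops as well as overestimates on optimal paths.

**Theorem 1.** *Let $\mathcal T$ be order preserving and $L$-Lipschitz. Let an invariant box $[\ell,u]$ contain $x(0)$ and a fixed point $x^*$, with $\|x(0)-x^*\|\le M$. Then every solution of (2) obeys*
$$\mathcal T^k\ell-b_k(t)\mathbf 1\le x(t)\le\mathcal T^ku+b_k(t)\mathbf 1,\qquad k\ge0,\ t\ge0. \tag{5}$$
*The largest settling time over all $(L,M,N)$-instances is exactly $T_N(L,M)$.*

*This time is attained on every graph whose largest hop distance to $S$ is $N$. It suffices to set the sources to zero, take $x(0)=x^*+M\mathbf 1$, and give every edge the kernel*
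$$f(a)=\begin{cases}1+La,&a\ge0,\\ 1+\min\{1,L\}\,a,&a<0.\end{cases}$$

For $L\ge1$, this kernel satisfies Assumption 2. For $L=1$, the extremal instances are hop-count networks.

**Remark 1.** Lemma 1 and (5) use only that $\phi$ is continuous, odd and increasing. For the nominal GABF, where $\phi(s)=\eta s$, they give
$$\|x(t)-x^*\|\le Me^{-\eta t}\sum_{k=0}^{N-1}\frac{(L\eta t)^k}{k!}$$
from every initial state, with $N$ as in Lemma 1. The first prescribed-time strategy of Mo et al. (2026) is a time change of this flow. It therefore converges at the prescribed time without their overestimation assumption.

### 3.2 Nonexpansive kernels

Upper bounds on $T_N$ require barriers that reach zero exactly. They are built from
$$v_\lambda(s)=(1-e^{-\lambda s})_+^{\nu},\qquad \nu=\frac{1+p}{1-p}.$$

**Lemma 3.** *For $0<\lambda\le1$ and $s>0$,*
$$\int_{s-1}^sv_\lambda\ \ge\ \frac{v_\lambda(s)}{1+4\nu\lambda\big(v_\lambda(s)^{-1/\nu}-1\big)}. \tag{6}$$

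Put $c_p=p^{-p}(1-p)^{-(1-p)}\in(1,2]$.

**Theorem 2.** *For all $M>0$ and $N\ge1$,*
$$\frac M{\phi(M/N)}\le T_N(1,M)\le\frac{c_p}{\beta_1}M^{1-p}(N+4\nu^2)^p. \tag{7}$$
*For fixed $M$ and $N\to\infty$,*
$$T_N(1,M)=F_M(N)+O\Big(\frac{\ln N}{N^{1-p}}\Big), \tag{8}$$
*where*
$$F_M(N):=\min_{0<q\le1}\frac{M+qN}{\phi(q)}\sim\frac{c_p}{\beta_1}M^{1-p}N^p.$$

The exponent has a simple interpretation. An error $M$ spread over $N$ stages leaves a residual of order $M/N$ at each stage. All stages then move simultaneously at a speed of order $(M/N)^p$.

**Remark 2.** The sublinear growth does not come from large inputs, since $\|\dot x\|\le\phi(2M)$ by Lemma 1(b). It does require $M=o(N)$, by (7) and monotonicity in $M$. It is a property of the continuous-time flow: a sampled implementation still needs one exchange of messages per hop.

The next theorem compares the flow with value iteration for each individual operator. Value iteration need not terminate.

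**Theorem 3.** *Let $\mathcal T$ be order preserving and $1$-Lipschitz, with a fixed point $x^*$, and let $x(0)=u=x^*+M\mathbf 1$. Then for every $k\ge1$,*
$$x(t)\le\mathcal T^ku\quad\text{for }t\ge T_k(1,M),\qquad\quad x(t)\ge\mathcal T^ku-t\,\phi(M/k)\mathbf 1\quad\text{for }t\ge0.$$

For fixed $M$, time of order $k^p$ thus suffices to match $k$ rounds. Time of the same order is necessary to improve on $k$ rounds by a fixed amount at any node.

### 3.3 Contracting and expanding kernels

For $L>1$, the boundary between settled and unsettled stages moves as a traveling wave. Call $W$ a *profile* if it is locally Lipschitz and nondecreasing on an interval containing $(-\infty,0]$, zero for $s\le0$, and positive for $s>0$. Its residual is
$$r(s)=W(s)-LW(s-1).$$

**Lemma 4.** *Let $L>1$ and $M,\tau>0$. Then $\sup_{k,t}b_k(t)=\infty$, and the following hold for every profile $W$.*

*(a) If $W$ is unbounded and $W'\le\tau\phi(r)$ almost everywhere, then $T_N\le\tau N+O(1)$.*

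*(b) If $r(s_1)\le0$ for some $s_1>0$, and $W'\ge\tau\phi(r)$ almost everywhere on $(0,s_1)$, then $T_N\ge\tau N-O(1)$.*

For $0<\tau<\tau_\infty$, let $W_\tau$ be the profile solving
$$W'(s)=\tau\phi\big(W(s)-LW(s-1)\big). \tag{9}$$
On $[0,1]$ it is given by $\int_0^{W(s)}dq/\phi(q)=\tau s$. It continues uniquely as long as it is finite and $r>0$. We say that $W_\tau$ *stalls* if $r$ reaches zero at a finite $s>1$. Define
$$\tau(L)=\sup\{\tau\in(0,\tau_\infty):W_\tau\text{ stalls}\}.$$

**Theorem 4.** *(a) If $L<1$, then as $N\to\infty$,*
$$T_N(L,M)\uparrow\int_0^M\frac{db}{\phi((1-L)b)}<\frac{\tau_\infty}{1-L}.$$

*(b) If $L>1$, then for every $M_0>0$ there is a constant $C$ such that*
$$|T_N(L,M)-\tau(L)N|\le C\qquad\text{for all }N\ge1,\ M\ge M_0. \tag{10}$$
*The function $\tau(L)$ is nondecreasing, satisfies $\tau_1\le\tau(L)\le\tau_\infty$, and tends to $\tau_\infty$ as $L\to\infty$.*

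The upper bound in (a) is the usual contraction estimate. Part (b) shows that, for expanding kernels, a small initial error costs as much as an arbitrarily large one, up to a bounded term.

By Theorems 2 and 4, the limit of $T_N/N$ is zero for $L\le1$ and at least $\tau_1$ for $L>1$. The next theorem shows that the jump is exactly $\tau_1$. Let $-a_1=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 5.** *As $L\downarrow1$,*
$$\tau(L)=\tau_1\left(1+\frac{a_1+o(1)}{\big(2(1-p)(m-1)\big)^{1/3}}\,(L-1)^{2/3}\right). \tag{11}$$

Intuitively, any expansion eventually makes the errors ahead of the front large. The residual must then pass through $q_0$, where the effective gain $\phi(q)/q$ is smallest. The Airy term is the cost of this passage.

### 3.4 The singularity-free prescribed-time control strategy

For a deadline $T_{\rm d}$ and parameters $\gamma,h>0$, the second strategy of Mo et al. (2026) is
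$$\dot x_i=-\bar\eta(t)\,\phi\big(x_i-\mathcal T_i(x)\big),\qquad\bar\eta(t)=\gamma+\frac{2+2h}{T_{\rm d}-t},\quad 0\le t<T_{\rm d}. \tag{12}$$
Their law switches to a constant gain at nodes with zero residual, which leaves the right-hand side unchanged. Let $\Gamma_N(L,M)$ be the largest value of $\bar\eta$ at the settling instant, over all $(L,M,N)$-instances.

**Theorem 6.** *If $L<1$, then $\Gamma_N(L,M)$ is bounded uniformly in $M$ and $N$. For fixed $M$ and $N\to\infty$,*
$$\Gamma_N(1,M)\sim\frac{2+2h}{T_{\rm d}}\exp\Big(\frac{F_M(N)-\gamma T_{\rm d}}{2+2h}\Big),\qquad 
\Gamma_N(L,M)=\Theta\Big(\exp\frac{\tau(L)N}{2+2h}\Big)\quad(L>1).$$

*Proof.* The time change $\chi(t)=\gamma t-(2+2h)\ln(1-t/T_{\rm d})$ turns (12) into (2). By Theorem 1, the latest settling instant $t_N$ satisfies $\chi(t_N)=T_N$. Hence
$$\Gamma_N=\gamma+\frac{2+2h}{T_{\rm d}}\exp\Big(\frac{T_N-\gamma t_N}{2+2h}\Big).$$
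If $T_N\to\infty$, then $t_N\to T_{\rm d}$. Theorems 2 and 4 now give the claims. ∎

## 4 Examples

The values in this section are evaluations of the formulas above, not simulation results. Take $\beta_1=\beta_2=1$, $p=5/7$ and $m=9/7$, which are among the values used by Mo et al. (2026). Then $\tau_1=1/2$, $\tau_\infty=7\pi/4$ and $c_p\approx1.82$.

### 4.1 Additive kernels

DBMC and the manipulator kernel of that paper have $L=1$. Consider any hop-count network with largest hop distance $N$, at equilibrium, and lower all source values by a fixed $M$. The network settles again at time exactly
$$T_N(1,M)\sim c_pM^{2/7}N^{5/7},$$
however many nodes it has.

The same scaling describes underestimates. Join two nodes to each other by edges of weight $M/N$, join each to a zero source by an edge of weight $M$, and start both at zero. The discrete-time algorithm needs $N$ rounds. Under (2), both states obey $\dot x=\phi(\min\{M/N,M-x\})$ and settle at a time asymptotic to $M^{2/7}N^{5/7}$. This three-node graph is asymptotically within the factor $c_p$ of the worst case.

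### 4.2 Contracting and expanding kernels

The learning kernel $1-(1-a)\bar w_{ij}$, with $0<\bar w_{ij}\le L<1$, settles before time $7\pi/(4(1-L))$ on every graph.

For the kernel of Theorem 1 with $L$ slightly above one, the asymptotic time per hop is approximately $0.5+2.14(L-1)^{2/3}$. At $L=1$ it is zero.

## 5 Conclusions

The worst-case settling time of GABF under the two-power law is the extinction time of a cascade indexed by the rounds of value iteration. For a fixed initial error, it is bounded for contracting kernels, of order $N^p$ for nonexpansive kernels, and linear in $N$ for expanding kernels. These regimes determine the gain that the singularity-free controller must be able to supply.

Two questions remain open. One is the crossover when $L\to1$ and $N\to\infty$ together. The other is the typical settling time when expanding and contracting kernels alternate along paths, where the worst case for a given $L$ may be pessimistic.

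## References

Aldana-López, R., Gómez-Gutiérrez, D., Jiménez-Rodríguez, E., Sánchez-Torres, J. D. and Defoort, M. (2019). Enhancing the settling time estimation of a class of fixed-time stable systems. *Int. J. Robust Nonlinear Control* 29, 4135–4148.

Bertsekas, D. P. and Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Cortés, J. (2006). Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 1993–2000.

Gaubert, S. and Gunawardena, J. (2004). The Perron-Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356, 4931–4950.

Gómez-Gutiérrez, D., Vázquez, C. R., Čelikovský, S., Sánchez-Torres, J. D. and Ruiz León, J. (2018). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. arXiv:1811.00111.

Hopf, E. (1965). Generalized solutions of non-linear equations of first order. *J. Math. Mech.* 14, 951–973.

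Huang, Z., Zhou, W. and Mo, Y. (2025). An early termination strategy for the distributed biased min-consensus protocol under disturbances. arXiv:2509.19832.

Laurençot, Ph. (1998). Long-time behaviour for diffusion equations with fast convection. *Ann. Mat. Pura Appl.* 175, 233–251.

Mishchenko, E. F. and Rozov, N. Kh. (1980). *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum.

Mo, Y., Dasgupta, S. and Beal, J. (2019). Robustness of the adaptive Bellman-Ford algorithm: global stability and ultimate bounds. *IEEE Trans. Automat. Control* 64, 4121–4136.

Mo, Y., Dasgupta, S. and Beal, J. (2023). Stability and resilience of distributed information spreading in aggregate computing. *IEEE Trans. Automat. Control* 68, 454–461.

Mo, Y., Qin, J. and Dasgupta, S. (2026). Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm. arXiv:2607.26424.

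Mo, Y., Wang, H., Li, S. and Yu, W. (2025). The distributed biased min-consensus protocol revisited: pre-specified finite time control strategies and small-gain based analysis. *IEEE Trans. Automat. Control*. Preprint version: arXiv:2405.08599.

Mo, Y. and Yu, L. (2021). A Lyapunov analysis of the continuous-time adaptive Bellman-Ford algorithm. *Systems Control Lett.* 157, 105045.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57, 2106–2110.

Wang, L. and Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. *IEEE Trans. Automat. Control* 55, 950–955.

Zhang, Y. and Li, S. (2017). Distributed biased min-consensus with applications to shortest path planning. *IEEE Trans. Automat. Control* 62, 5429–5436.

## Appendix

**Proof of Lemma 1:** (a) The number $(\mathcal T^ky)_i$ is the least cost among two kinds of walks from $i$, where costs are obtained by composing kernels.

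- Walks that reach $S$ within $k$ edges cost at least $x_i^*$. If $k\ge\mathcal D(G)-1$, one of them costs exactly $x_i^*$.
- Walks of $k$ edges that end at a non-source node $j$, with terminal value $y_j$, cost at least $\min_jy_j+k\zeta$. If $y\ge x^*$, they also cost at least $x_i^*$.

This proves the bounds on $N$.

Put $\ell=\min_{0\le k\le N_0}\mathcal T^kx(0)$. The operator (1) commutes with componentwise minima, so $\mathcal T\ell\ge\ell$ and $\mathcal T^N\ell=x^*$.

Choose a true parent $j(i)$ for each $i\notin S$. By progressiveness, these choices form a forest rooted in $S$. Starting from the source values, define
$$u_i=\max\{x_i(0),\ f_i(u_{j(i)},w_{ij(i)})\}.$$
Then $u\ge x(0)$, $u\ge x^*$ and $\mathcal Tu\le u$. The walk formula gives $\mathcal T^Nu=x^*$.

Now let a solution start in $[\ell,u]$. If $x_{j(i)}\le u_{j(i)}$ at all times, then $\mathcal T_i(x)\le u_i$, so $x_i$ cannot exceed $u_i$. Induction along the forest gives $x\le u$.

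Suppose $x(t_0)\ge\ell$, and choose $\delta>0$ such that $x\ge\ell-\zeta\mathbf 1$ on $[t_0,t_0+\delta]$. We show that $x_i\ge\ell_i$ on this interval, treating nodes in increasing order of $\ell_i$. If a neighbor $j$ is a source or has $\ell_j<\ell_i$, induction gives $f_i(x_j,w_{ij})\ge\mathcal T_i(\ell)\ge\ell_i$. Otherwise, $f_i(x_j,w_{ij})\ge x_j+\zeta\ge\ell_j\ge\ell_i$. Thus $\mathcal T_i(x)\ge\ell_i$, and $x_i$ cannot fall below $\ell_i$. By continuation, $x\ge\ell$ at all times.

(b) Let $e(t)=\max_i(x_i(t)-u_i)$. When $e>0$, every maximizing $i$ satisfies $\mathcal T_i(x)\le\mathcal T_i(u)+e\le x_i$. The right derivative of $e$ is then nonpositive, so $e$ never becomes positive. The lower bound is symmetric. ∎

**Proof of Lemma 2:** Suppose that $g\le\tilde g$, and that $\dot y\le-\phi(y-g)$ and $\dot z\ge-\phi(z-\tilde g)$ almost everywhere. Wherever $y>z$, the difference $y-z$ is nonincreasing. Therefore
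$$y(t_0)\le z(t_0)\quad\Longrightarrow\quad y(t)\le z(t)\ \text{ for all }t\ge t_0. \tag{13}$$
Induction on $k$ gives uniqueness and the comparison with subsolutions and supersolutions. The same comparison may be started at any index and any time.

The bounds $0\le b_k\le\max\{M,L\sup_tb_{k-1}\}$ give global existence. Monotonicity in $L$ and $M$ follows by comparison. Since $(b_{k+1})_{k\ge0}$ is a supersolution, $b_k\le b_{k+1}$.

Finally, $b_k\ge b_{k-1}>0$ before $T_{k-1}$. From then on $\dot b_k=-\phi(b_k)$, so $b_k$ reaches zero within a further time $\tau_\infty$ and stays there. ∎

**Proof of Theorem 1:** Solutions remain in the compact box $[\ell,u]$, so they are global and (5) holds for $k=0$. If the upper bound holds for $k-1$, then $\mathcal T(x(t))\le\mathcal T^ku+Lb_{k-1}(t)\mathbf 1$. Hence $y=x_i-(\mathcal T^ku)_i$ satisfies
$$\dot y\le-\phi(y-Lb_{k-1}).$$
Also $y(0)\le M$, because $\mathcal T^ku\ge x^*$. By (13), $y\le b_k$. The lower bound is symmetric, since $\phi$ is odd. Taking $k=N$ shows that every $(L,M,N)$-instance settles by time $T_N$.

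For the stated kernel, let $k(i)$ be the hop distance from $i$ to $S$, so that $x_i^*=f^{k(i)}(0)$. This is an $(L,M,N)$-instance: use Lemma 1(a) if $L\ge1$, and Lemma 1(b) with the box $[x^*,x^*+M\mathbf 1]$ if $L<1$. Set
$$x_i(t)=f^{k(i)}(0)+b_{k(i)}(t).$$
Since $f^k(0)+b_k(t)$ increases with $k$, the minimum in (1) is attained at a neighbor with hop distance $k(i)-1$. Thus $x(t)$ solves (2), and it settles exactly at $T_N$. ∎

**Proof of Lemma 3:** Put $g=1-e^{-\lambda s}$, $A=(1-g)/g$ and $B=4\nu\lambda A$. For $\sigma\in[0,1]$,
$$1-e^{-\lambda(s-\sigma)}=g-(1-g)(e^{\lambda\sigma}-1)\ge g(1-2\lambda A\sigma).$$
Bernoulli's inequality gives $v_\lambda(s-\sigma)\ge v_\lambda(s)(1-B\sigma/2)_+$. The integral of $(1-B\sigma/2)_+$ over $[0,1]$ equals $1-B/4$ if $B\le2$, and $1/B$ if $B\ge2$. In both cases it is at least $1/(1+B)$. ∎

**Proof of Theorem 2:** The functions $z_k=kM/N-t\phi(M/N)$, $0\le k\le N$, form a subsolution. This gives the lower bound in (7).

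Put $\theta=(1+p)/2$. Fix $\bar q\in(0,1]$ so small that $q^{-\theta}\phi(q)$ and $q^{1-\theta}\phi'(q)$ are strictly decreasing on $(0,\bar q]$. For $y>0$, define
$$F(y)=\min_{0<q\le\bar q}\frac{M+qy}{\phi(q)}.$$
Taking $q=1/y$ shows that $F(y)=O(y^p)$ as $y\to\infty$. The minimizers for $F$ and $F_M$ therefore tend to zero. It follows that $F(y)=F_M(y)$ for large $y$, and
$$F(y)\sim\min_{q>0}\frac{M+qy}{\beta_1q^p}=\frac{c_p}{\beta_1}M^{1-p}y^p.$$
The definition also gives
$$F(y)\le F(y')\le(y'/y)F(y),\qquad 0<y\le y'. \tag{14}$$

*Upper bounds.* Take $v=v_\lambda$ with $\lambda=1/(4\nu)$. Put $U(s)=\int_{-\infty}^sv$ and $\rho(s)=U(s)-U(s-1)\in[0,1]$. By (6), $\rho\ge v^{1+1/\nu}$, that is, $v\le\rho^\theta$. Since $1-v(s)\le\nu e^{-\lambda s}$, we have $U(s)\ge s-4\nu^2$.

Suppose $q,c>0$ satisfy
$$c\rho^\theta\le\phi(q\rho)\qquad\text{for all }\rho\in[0,1]. \tag{15}$$
Define $z_k(t)=qU\big(k+4\nu^2+(M-ct)/q\big)$. Then $z_0\ge0$, $z_k(0)\ge M$, and
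$$\dot z_k=-cv\ge-c\rho^\theta\ge-\phi(z_k-z_{k-1}).$$
This is a supersolution, so $T_N\le\big(M+q(N+4\nu^2)\big)/c$.

Condition (15) holds with $c=\beta_1q^p$ for every $q>0$, which proves the upper bound in (7). It also holds with $c=\phi(q)$ for $q\le\bar q$, which gives
$$T_N\le F(N+4\nu^2). \tag{16}$$

*Sharp lower bound.* For $y\in\mathbb R$ and $t>0$, let
$$Z(y,t)=\min_{0\le q\le\bar q}\{M+qy-t\phi(q)\}.$$
Put $\bar a=\phi'(\bar q)$. The unique minimizer is $Q(y/t)$, where $Q(a)=\bar q$ for $a\le\bar a$ and $\phi'(Q(a))=a$ for $a>\bar a$. Thus $Z$ is continuously differentiable, with
$$Z_y=Q(y/t),\qquad Z_t=-\phi(Q(y/t)).$$
The function $Q$ is nonincreasing. By the choice of $\bar q$, the function $aQ(a)^{1-\theta}$ is nondecreasing for $a>0$. With $K=1/(1-\theta)$, this means
$$Q(a)\le(a'/a)^KQ(a'),\qquad0<a\le a'. \tag{17}$$

Let $k_0=\lceil M/\bar q+\bar a\rceil$ and $N>k_0$. Define
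$$y_k=\frac{\bar a}N+k-k_0\quad(k\le k_0),\qquad y_k=y_{k-1}+\frac{y_{k-1}}{y_{k-1}+2K}\quad(k>k_0).$$
We claim that for all $k\ge1$ and $t\ge1/N$,
$$Z(y_k,t)-Z(y_{k-1},t)\le(y_k-y_{k-1})\,Q(y_{k-1}/t)\le Q(y_k/t). \tag{18}$$
The first inequality holds because $Q$ is nonincreasing. For $k\le k_0$, both values of $Q$ equal $\bar q$, so the second is an equality. For $k>k_0$, it follows from (17), since with $y=y_{k-1}$,
$$\Big(\frac{y_k}{y}\Big)^K\le\exp\frac K{y+2K}\le1+\frac{2K}{y}=\frac1{y_k-y}.$$

Set $z_k(t)=Z(y_k,t+1/N)$. By (18), $\dot z_k\le-\phi(z_k-z_{k-1})$. Moreover $z_k\le M$ and $z_0\le M+\bar qy_0\le0$. Hence $(z_k)$ is a subsolution, and $Z(y_N,T_N+1/N)\le0$. This says that
$$T_N\ge F(y_N)-1/N. \tag{19}$$

At each step beyond $k_0$, the quantity $y+(2K+1)\ln y$ increases by at least
$$\frac y{y+2K}+\frac{2K+1}{y+2K+1}\ge1.$$
Since $y_{k_0}=\bar a/N$ and $y_N\le N$, we obtain
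$$y_N\ge N-k_0-(2K+1)\ln(N^2/\bar a).$$
Combining this with (14), (16), (19) and $F(N)=O(N^p)$ proves (8). ∎

**Proof of Theorem 3:** The upper bound follows from (5) and Lemma 1(b). For the lower bound we take a maximum of shifted iterates, a standard device for such maps (see Gaubert and Gunawardena, 2004). Put $q=M/k$ and
$$z=\max_{0\le j\le k}\{\mathcal T^ju-(k-j)q\mathbf 1\}.$$
Then $\mathcal T^ku\le z\le u$. The term $j=0$ equals $x^*$, so $\mathcal Tz\ge x^*$. For $j\ge1$, applying $\mathcal T$ to the term $j-1$ gives
$$\mathcal Tz\ge\mathcal T^ju-(k-j+1)q\mathbf 1.$$
Hence $\mathcal Tz\ge z-q\mathbf 1$.

Let $e(t)=\max_i(z_i-x_i(t))$, so that $e(0)\le0$. When $e>0$, every maximizing $i$ satisfies $\mathcal T_i(x)\ge\mathcal T_i(z)-e\ge x_i-q$. The right derivative of $e$ is then at most $\phi(q)$. Thus $e(t)\le t\phi(q)$. ∎

**Proof of Lemma 4:** Suppose the $b_k$ were uniformly bounded. By dominated convergence, their increasing limit would satisfy
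$$b_\infty(t)=M+\int_0^t\phi\big((L-1)b_\infty\big)\ge M+t\phi\big((L-1)M\big),$$
which is a contradiction.

(a) Choose $c$ with $W(c)\ge M$, and put $W=+\infty$ to the right of its domain. Let $z_k(t)=W(k+c-t/\tau)$. Wherever $z_k$ is finite, so is $z_{k-1}$, and the supersolution inequality holds. If $z_k$ is initially infinite, it descends continuously from $+\infty$, so (13) applies from a time just after it becomes finite. Induction gives $b_k\le z_k$, and hence $T_N\le\tau(N+c)$.

(b) Let $\tilde W(s)=W(\min\{s,s_1\})$. For $s>s_1$, its derivative is zero and its residual $\tilde r$ is at most $r(s_1)\le0$. Thus $\tilde W'\ge\tau\phi(\tilde r)$ almost everywhere on $\mathbb R$.

Choose $k_0,t_0$ with $b_{k_0}(t_0)\ge W(s_1)$. The same bound then holds for all $k\ge k_0$. Comparison from index $k_0$ and time $t_0$ gives
$$b_k(t)\ge\tilde W\big(k-k_0-(t-t_0)/\tau\big),\qquad k\ge k_0,\ t\ge t_0.$$
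Hence $T_N\ge t_0+\tau(N-k_0)$ for $N>k_0$. ∎

**Proof of Theorem 4:** (a) Let $\bar b$ be the unique forward solution of $\dot{\bar b}=-\phi((1-L)\bar b)$ with $\bar b(0)=M$. Its extinction time is the stated integral. The family $z_k=\bar b$ is a supersolution, so $b_k\le\bar b$. By dominated convergence, the increasing limit of the $b_k$ solves the same equation and therefore equals $\bar b$. The claim follows.

(b) *Step 1: the limit of $T_N/N$.* If $W_\tau$ stalls, Lemma 4(b) gives $\liminf T_N/N\ge\tau$. If it does not stall, then it either blows up or satisfies $W_\tau(s)>LW_\tau(s-1)$ for all $s>0$. In both cases it is unbounded, and Lemma 4(a) gives $\limsup T_N/N\le\tau$. One alternative holds for each $\tau\in(0,\tau_\infty)$, and $T_N\le N\tau_\infty$. Hence $T_N/N$ converges.

The profile $W(s)=q_0s_+$ has $r\le q_0$ and $r(L/(L-1))=0$. It satisfies Lemma 4(b) with $\tau=\tau_1$, so the limit is at least $\tau_1$. Every $\tau$ below the limit stalls and none above it does. The limit is therefore $\tau(L)$, for every $M$. It is nondecreasing in $L$ by Lemma 2.

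Given $\tau<\tau_\infty$, choose $s_1\in(1,\tau_\infty/\tau)$ and define $W$ on $[0,s_1]$ by $\int_0^{W(s)}dq/\phi(q)=\tau s$. Then $W'=\tau\phi(W)\ge\tau\phi(r)$, and $r(s_1)\le0$ for large $L$. By Lemma 4(b), $\tau(L)\to\tau_\infty$.

*Step 2: the upper bound for fixed $M$.* We show that the set of stalling $\tau$ is open. Let $W_\tau$ stall at $s^*>1$. For $s>1$, (9) gives
$$r'(s)=\tau\phi(r(s))-L\tau\phi(r(s-1)).$$
Choose $0<\delta<\min\{1/2,s^*-1\}$ and $c>0$ such that $r(s-1)>c$ for $|s-s^*|\le\delta$. Then choose $s_1\in(s^*-\delta,s^*)$ with
$$r(s_1)<\min\{c,\ \delta(L-1)\tau\phi(c)\}.$$
On $[0,s_1]$, the profile depends continuously on $\tau$: it is explicit on $[0,1]$, and on $[1,s_1]$ the residual stays where $\phi$ is smooth. These strict inequalities therefore persist for nearby $\tau$. Beyond $s_1$ they force $r'\le-(L-1)\tau\phi(c)$ until $r$ vanishes, which happens before $s_1+\delta$. This proves openness.

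If $\tau(L)<\tau_\infty$, it follows that $W_{\tau(L)}$ does not stall. Lemma 4(a) then gives
$$T_N(L,M_0)\le\tau(L)N+O(1). \tag{20}$$
If $\tau(L)=\tau_\infty$, then (20) follows from Lemma 2.

*Step 3: uniformity in $M$.* Whatever its initial value, a function with $\dot y\le-\phi(y)$ is at most
$$Y(\delta)=\big(\beta_2(m-1)\delta\big)^{-1/(m-1)}$$
once a time $\delta$ has elapsed. Put $\Sigma_j=\sum_{i=1}^jL^{-i}Y(i^{-2})$ and $\Sigma=\lim_j\Sigma_j<\infty$.

Suppose $A\le b_k\le A'$ on $[t_0,t_0+2]$. Induction on $j$, allowing stage $k+j$ the time $j^{-2}$, gives
$$L^j(A-\Sigma_j)\le b_{k+j}(t)\le L^j(A'+\Sigma_j),\qquad t_0+\sum_{i\le j}i^{-2}\le t\le t_0+2. \tag{21}$$
Taking $k=0$ and $t_0=0$ shows that $b_j(2;M)\le\Sigma L^j$ for every $M$.

Now consider the cascade started at $M_0$, and put $B=2\Sigma+1$. By Lemma 4, there are $k_0,t_0$ with $b_k(t_0;M_0)\ge B$ for all $k\ge k_0$. Since $L>1$, we have $\dot b_k\ge-\phi(b_k-b_{k-1})$. Comparison with $jB/J-(t-t_0)\phi(B/J)$, $0\le j\le J$, gives
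$$b_{k_0+J}(t;M_0)\ge B-2\phi(B/J)\ge2\Sigma\qquad\text{on }[t_0,t_0+2]$$
for a sufficiently large integer $J$.

Put $k_1=k_0+J$. By (21),
$$b_{k_1+j}(t_0+2;M_0)\ge\Sigma L^j\ge b_j(2;M),\qquad j\ge0.$$
Comparison preserves this order at later times. Consequently,
$$\bar T_N:=\sup_{M>0}T_N(L,M)\le T_{N+k_1}(L,M_0)\le T_N(L,M_0)+k_1\tau_\infty. \tag{22}$$

*Step 4: the lower bound.* Once stage $N$ has vanished, the later stages form a new cascade. Hence $\bar T_{N+N'}\le\bar T_N+\bar T_{N'}$. By Step 1 and (22), $\bar T_N/N\to\tau(L)$, so subadditivity gives $\bar T_N\ge\tau(L)N$. For $M\ge M_0$, (20) and (22) now yield
$$\tau(L)N-k_1\tau_\infty\le T_N(L,M_0)\le T_N(L,M)\le\bar T_N\le\tau(L)N+O(1).$$
This is (10). ∎

**Proof of Theorem 5:** Put $\kappa=(1-p)(m-1)$ and $d_*=a_1(2\kappa)^{-1/3}$. Write $L=1+\mu^3$ and $\tau=\tau_1(1+d\mu^2)$, with $d>0$ fixed. For small $\mu$, we construct a profile satisfying Lemma 4(a) if $d>d_*$, and one satisfying Lemma 4(b) if $d<d_*$. By Theorem 4, this proves (11). The profiles are constructed up to a translation in $s$.

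*Step 1: normalization.* For $\rho\ge0$, let
$$\psi(\rho)=\frac{\phi(q_0\rho)}{\phi(q_0)}=(1-\alpha)\rho^p+\alpha\rho^m.$$
Then $\psi(1)=\psi'(1)=1$ and $\psi''(1)=\kappa$. Write $W=q_0U$ and $v=U'$. The inequality $W'\le\tau\phi(r)$ is equivalent to $R(s)\le H_\mu(v(s))$, where
$$R(s)=v(s)-\int_{s-1}^sv+\mu^3U(s-1),\qquad H_\mu(v)=v-\psi^{-1}\Big(\frac v{1+d\mu^2}\Big).$$
The reversed inequalities are also equivalent.

We have $H_\mu\ge H_0$. The ratio $\rho/\psi(\rho)$ increases on $(0,1)$ and decreases on $(1,\infty)$. Hence $H_0(v)/v$ is positive for $v\ne1$ and increasing for $v>1$. For small $\omega$, with $|\xi|\le\omega$ and $\mu\le\omega$, Taylor's formula gives
$$H_\mu(1+\xi)=\frac\kappa2\xi^2+d\mu^2+O\big(\omega(\xi^2+\mu^2)\big). \tag{23}$$

*Step 2: a Riccati equation.* Choose positive $\kappa',d'$ as follows.

- Case I, $d>d_*$: take $\kappa'<\kappa$ and $d'<d$ with $d'>a_1(2\kappa')^{-1/3}$.
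- Case II, $d<d_*$: take $\kappa'>\kappa$ and $d'>d$ with $d'<a_1(2\kappa')^{-1/3}$.

Let $y(\sigma)$ solve $y''=2\kappa'(\sigma-d')y$ with $y(0)=0$ and $y'(0)=1$. Then $P=-y'/(\kappa'y)$ satisfies
$$P'=\kappa'P^2+2(d'-\sigma),\qquad P(\sigma)\sim-\frac1{\kappa'\sigma}\quad(\sigma\downarrow0).$$
The bounded function $A(\sigma)=\operatorname{Ai}\big((2\kappa')^{1/3}(\sigma-d')\big)$ solves the same linear equation. Its largest zero is $\sigma_A=d'-a_1(2\kappa')^{-1/3}$. The Wronskian $c_A=Ay'-A'y$ is constant, and $(y/A)'=c_A/A^2$ on $(\sigma_A,\infty)$.

In Case I, $\sigma_A>0$. If $y$ were positive on $(0,\infty)$, then $c_A=-A'(\sigma_A)y(\sigma_A)<0$, which would force $y/A\to-\infty$. So $y$ has a first positive zero $\sigma_1$, and $P\to+\infty$ as $\sigma\uparrow\sigma_1$.

In Case II, $\sigma_A<0$ and $c_A=A(0)>0$. Thus $y>0$ on $(0,\infty)$, and $y$ is not a multiple of $A$. The standard asymptotics of the growing Airy solution give $y'/y\to+\infty$, so $P\to-\infty$ as $\sigma\to\infty$. Hence $P$ attains its maximum at some $\sigma_1$, where $P'(\sigma_1)=0$.

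At every critical point of $P$ we have $P''=-2$. It follows in both cases that $P$ is increasing on $(0,\sigma_1)$.

*Step 3: the middle piece.* From now on, constants in $O(\cdot)$ depend only on $\phi,d,\kappa',d'$. We first fix a small $\omega$ and then take $\mu$ sufficiently small.

Put $\xi(s)=\mu P(\mu s)$, so that
$$\xi'=\kappa'\xi^2+2d'\mu^2-2\mu^3s. \tag{24}$$
Define $s_0\in(0,\sigma_1/\mu)$ by $\xi(s_0)=-\omega$. As $\mu\to0$, we have $s_0\to1/(\kappa'\omega)$ and $\xi'(s_0)\to\kappa'\omega^2$. In Case I, define $s_1<\sigma_1/\mu$ by $\xi(s_1)=\omega$. In Case II, let $s_1=\sigma_1/\mu$. On $[s_0,s_1]$ we have $|\xi|\le\omega$, and we set $v=1+\xi$ there.

Let $\Omega=\xi^2+\mu^2$. By (24), on this interval
$$0\le\xi'=O(\Omega),\qquad\Omega'=O(\omega\Omega),\qquad\xi''=2\kappa'\xi\xi'-2\mu^3=O(\omega\Omega).$$
In particular, $\Omega$ changes by a bounded factor on intervals of length one. Let $\hat v$ be the extension of $v$ to $[s_0-1,s_0]$ with constant slope $\xi'(s_0)$. For $s\in[s_0,s_1]$,
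$$v(s)-\int_{s-1}^s\hat v=\int_0^1(1-\sigma)\,\hat v'(s-\sigma)\,d\sigma=\frac12\xi'(s)+O(\omega\Omega(s)). \tag{25}$$

In both constructions below, $U(s_0)$ is bounded independently of $\mu$. Since $|v-1|\le\omega$ on $[s_0,s_1]$ and $s_1\le\sigma_1/\mu$, for small $\mu$ we obtain
$$\mu^3U(s-1)=\mu^3s+O(\omega\mu^2),\qquad s\in[s_0,s_1]. \tag{26}$$
Combining (23)–(26) gives, on $[s_0,s_1]$,
$$R-H_\mu(v)=\frac{\kappa'-\kappa}2\,\xi^2+(d'-d)\mu^2+O(\omega\Omega)+\int_{s-1}^s(\hat v-v). \tag{27}$$
For small $\omega$, the sum of the first three terms is negative in Case I and positive in Case II.

*Step 4: completion in Case II.* Set $v=0$ before $s_0$ and $v=v(s_1)$ after $s_1$. Since $\hat v>0$, the last term of (27) is nonnegative. Thus $R\ge H_\mu(v)$ on $[s_0,s_1]$.

For $s\ge s_1$, monotonicity of $v$, (26) and $\xi'(s_1)=0$ give
$$R(s)\ge\mu^3U(s_1-1)=\frac{\kappa'}2\xi(s_1)^2+d'\mu^2+O(\omega\mu^2)\ge H_\mu(v(s_1)),$$
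where the last inequality uses (23). The residual $q_0\big(\int_{s-1}^sv-\mu^3U(s-1)\big)$ tends to $-\infty$. Lemma 4(b) applies.

*Step 5: completion in Case I.* The function $v^{1/\nu}\big(v/\psi^{-1}(v)-1\big)$ is continuous and positive on $(0,1-\omega]$. It tends to infinity at zero, because $\psi^{-1}(v)=O(v^{1/p})$ and $1+1/\nu<1/p$. It therefore has a lower bound $c>0$. Fix $\lambda\in(0,1]$, independent of $\mu$, with
$$8\nu\lambda\le c,\qquad \nu\lambda\le\kappa'\omega^2/2.$$

Before $s_0$, let $v$ be the translate of $v_\lambda$ that equals $1-\omega$ at $s_0$. It is positive on an interval of some length $\Lambda$ independent of $\mu$. On that interval, (6) gives
$$\int_{s-1}^sv\ \ge\ \frac{1+cv(s)^{-1/\nu}}{1+(c/2)v(s)^{-1/\nu}}\,\psi^{-1}(v(s))\ \ge\ \frac{1+c}{1+c/2}\,\psi^{-1}(v(s)).$$
Monotonicity of $v$ gives $U(s-1)\le\Lambda\int_{s-1}^sv$. For small $\mu$, it follows that
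$$\int_{s-1}^sv-\mu^3U(s-1)\ge\psi^{-1}(v(s)).$$
Thus $R\le H_0(v)\le H_\mu(v)$ before $s_0$.

On this first piece, $v'\le\nu\lambda\le\xi'(s_0)$, so $v\ge\hat v$ on $[s_0-1,s_0]$. The last term of (27) is nonpositive, and $R\le H_\mu(v)$ on $[s_0,s_1]$.

After $s_1$, set $v(s)=(1+\omega)e^{\mu(s-s_1)}$. Then $v'=\mu v$ and $U(s)=O(v(s)/\mu)$ there. Before $s_1$ we have $v'\le\kappa'\omega^2+2d'\mu^2$. Using $v(s)-\int_{s-1}^sv\le\frac12\sup_{[s-1,s]}v'$, we obtain for $s\ge s_1$
$$\frac{R(s)}{v(s)}\le\frac{\kappa'}2\omega^2+O(\mu),\qquad
\frac{H_\mu(v(s))}{v(s)}\ge\frac{H_0(1+\omega)}{1+\omega}=\frac\kappa2\omega^2+O(\omega^3).$$
Since $\kappa'<\kappa$, the inequality $R\le H_\mu(v)$ holds here too, for small $\omega$ and then small $\mu$. The profile is unbounded, so Lemma 4(a) applies. ∎
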